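\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}

\title{The Price of Thresholding in Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bh}{B}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\gES}{\widehat\Theta_{\mathrm{gES}}}

\begin{document}
\maketitle

\begin{abstract}
Liu's oracle inequality for graphical Exponential Screening (gES) has a Kullback--Leibler remainder of order $p\lambda^{1-q}$, where $\lambda=\sqrt{(\log p)/n}$. It assumes an $\ell_q$-sparse covariance matrix and precision matrices of trace $O(p)$. We determine how far this rate can be improved. For gES itself it cannot be improved, for any $0\le q<1$. For arbitrary functions of the thresholded sample covariance, the optimal rate is $p\lambda^{1-q}$ if $q\le1/2$ and $p\lambda^{(2-q)/3}$ if $q\ge1/2$. For unrestricted estimators it is $p\lambda^{2-q}$. The last rate was known for eigenvalues bounded away from zero, where thresholding attains it. Thus a trace bound preserves the minimax rate but makes every threshold-based estimator polynomially suboptimal. For $q>0$, a bound on the trace of any smaller power of the precision matrix does not preserve it.
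\end{abstract}

\section{Introduction}
A fitted Gaussian model predicts well only if it gets the variance right, in relative terms, along directions where the variance is small. In high dimensions such a direction can be created by many covariances, each too weak to be detected separately. We study what is lost when these covariances are set to zero.

Suppose that we observe $n$ independent vectors from $\mathcal N_p(0,\Sigma)$, and write $\Theta=\Sigma^{-1}$ and $\lambda=\sqrt{(\log p)/n}$. An estimate $W\succ0$ of $\Theta$ is judged by
\begin{align}
\KL_\Sigma(W)=\tr(W\Sigma)-\log\det(W\Sigma)-p,
\end{align}
which is twice the Kullback--Leibler (KL) divergence of the fitted distribution from the true one.

When the rows of $\Sigma$ lie in an $\ell_q$ ball, the standard method is thresholding. Bickel and Levina \cite{BL} show that its spectral norm error is $O_P(\lambda^{1-q})$. Cai and Zhou \cite{CZ} obtain the minimax rate $p\lambda^{2-q}$ for a class of Bregman losses that includes Stein's loss, and attain it by thresholding. They need the eigenvalues of $\Sigma$ to be bounded away from zero. Recent work on this class retains such a bound \cite{OJN}. Ashtiani et al.\ \cite{Ash} point out that entrywise accuracy does not imply KL accuracy for ill-conditioned matrices. Guarantees free of the condition number are known for graph recovery when $\Theta$, rather than $\Sigma$, is sparse \cite{KKMM,MVL}.

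Aggregation leads to a weaker conditioning assumption. Adapting Exponential Screening \cite{RT}, Liu \cite{Liu} averages graph-constrained maximum likelihood estimators $\widehat\Theta_m$, with weights computed from a thresholded covariance matrix. If $\Sigma$ is $\ell_q$-sparse and $\max_m\tr\widehat\Theta_m=O_P(p)$, Theorem~3.1 of \cite{Liu} states that
\begin{align}\label{liu}
\KL_\Sigma(\gES)-\min_m\KL_\Sigma(\widehat\Theta_m)=O_P\bigl(s^*\lambda^2+p\lambda^{1-q}\bigr),
\end{align}
where $s^*$ is the number of edges of the best graph. The second term exceeds the rate of \cite{CZ} by the factor $1/\lambda$. This loss could come from the proof, from the method, or from replacing an eigenvalue bound by a trace bound.

In this paper we show that it comes from the method. We first give an example in which gES attains the second term of \eqref{liu}. We then work under the population version of Liu's assumption, $\tr\Theta=O(p)$, with no sparsity required of $\Theta$. We find the optimal rate both for functions of the thresholded matrix and for all estimators; see Table~\ref{tab}. Our optimal estimator rests on two tools. One sparsifies an ill-conditioned covariance matrix at a small KL cost. The other turns a Bhattacharyya guarantee into a KL guarantee without losing a logarithm.

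\begin{table}[ht]
\centering
\caption{Exact orders of the KL loss (excess loss for gES) for $\ell_q$-sparse $\Sigma$.}\label{tab}
\medskip
\begin{tabular}{llll}\toprule
Procedure & Conditioning & Order & Source\\\midrule
best overall, or thresholding & $\|\Theta\|=O(1)$ & $p\lambda^{2-q}$ & \cite{CZ}\\
gES, when $s^*\lambda^2$ is negligible & trace $O(p)$ & $p\lambda^{1-q}$ & \cite{Liu} and Theorem~\ref{tges}\\
best threshold-based & trace $O(p)$ & $p\lambda^{\max\{1-q,\,(2-q)/3\}}$ & Theorem~\ref{tthr}\\
best overall & trace $O(p)$ & $p\lambda^{2-q}$ & Theorem~\ref{tall}\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{method} defines the estimators and Section~\ref{theory} states the results. Section~\ref{ex} constructs the examples behind the lower bounds, and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Estimators}\label{method}

\subsection{Notations and preliminaries}
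We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and maximum absolute row sum norms. Scalar functions, such as $x_+=\max(x,0)$, act on symmetric matrices through their eigenvalues. Limits are taken as $n\to\infty$ with
\[
p\ge n,\qquad \lambda\to0,
\]
and $n$ is assumed large throughout. In particular $\lambda\ge p^{-1/2}$ and $n^{-1/2}=o(\lambda)$.

Fix $0\le q<1$, $\delta\ge8$, $M\ge1$ and $L\ge2$. With the convention $|0|^0=0$, let
\begin{align*}
\mathcal U&=\Bigl\{\Sigma\succ0:\ \sigma_{ii}\le M,\ \textstyle\sum_j|\sigma_{ij}|^q\le\delta\ \text{ for all }i\Bigr\},\\
\mathcal F_\alpha&=\{\Sigma\in\mathcal U:\ \tr(\Theta^\alpha)\le Lp\},\qquad 0<\alpha\le1 .
\end{align*}
Every $\Sigma\in\mathcal U$ has $\|\Sigma\|\le\delta M$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

If $\kappa_i$ are the eigenvalues of $W\Sigma$, then $\KL_\Sigma(W)=\sum_i\phi(\kappa_i)$ with $\phi(x)=x-1-\log x$. Four times the Bhattacharyya distance is
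\[
\Bh_\Sigma(W)=\sum_i\psi(\kappa_i),\qquad \psi(x)=\log\frac{(1+x)^2}{4x}.
\]
We shall use
\begin{align}
\KL_\Sigma(W)&\le\KL_Z(W)+\tr(\Theta(Z-\Sigma))\qquad\text{for }Z\succeq\Sigma,\label{ridge}\\
\KL_\Sigma(W)+\KL_{\Sigma'}(W)&\ge2\log\det\tfrac{\Sigma+\Sigma'}2-\log\det\Sigma-\log\det\Sigma'.\label{two}
\end{align}
The first follows from concavity of $\log\det$, and the second from $\KL_{(\Sigma+\Sigma')/2}(W)\ge0$.

Let $S$ be the empirical covariance of $N\ge\log p$ independent $\mathcal N(0,\Gamma)$ vectors of dimension at most $p$. By Bernstein's inequality there is a numerical $C_0\ge1$ such that, with probability at least $1-p^{-2}$,
\begin{align}\label{bern}
|S_{ij}-\Gamma_{ij}|\le C_0\sqrt{\Gamma_{ii}\Gamma_{jj}(\log p)/N}\qquad\text{for all }i,j .
\end{align}

\subsection{Thresholding and graphical aggregation}
As in \cite{BL,Liu}, the threshold is $\gamma=K\lambda$ for a large constant $K$. Any fixed $K\ge4C_0M$ will do. For an empirical covariance $S$, let $T_{ij}=S_{ij}\mathbf 1(|S_{ij}|\ge\gamma)$. If $\Sigma\in\mathcal U$ and $S$ uses at least $n/2$ observations, then
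\[
\mathcal E=\{\max\nolimits_{i,j}|S_{ij}-\sigma_{ij}|\le\gamma/2\}
\]
has probability at least $1-p^{-2}$. On $\mathcal E$ we have $T_{ij}=0$ whenever $|\sigma_{ij}|\le\lambda$. We also have $|T_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,2\gamma)$, and hence
\begin{align}\label{pilot}
\|T-\Sigma\|\le\|T-\Sigma\|_1\le\rho:=\delta(2\gamma)^{1-q},\qquad\|T-\Sigma\|_F^2\le p\delta(2\gamma)^{2-q}.
\end{align}

\begin{definition}
An estimator is threshold-based if it is a function, possibly randomized, of the matrix $T$ computed from the $n$ observations.
\end{definition}

This covers hard or soft thresholding at any fixed level of at least $\gamma$, followed by any projection, shrinkage or eigenvalue correction.

\begin{definition}[Liu \cite{Liu}]
Take two independent samples of size $n$ and a set $\mathcal M$ of graphs. Let $\widehat\Theta_m$ be the maximum likelihood estimator from the first sample, constrained to vanish on the non-edges of $m$. Compute $T$ from the second sample. The gES estimator is the convex combination $\gES=\sum_{m\in\mathcal M}w_m\widehat\Theta_m$ with
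\[
w_m\propto\pi_m\exp\bigl\{\tfrac n2\bigl(\log\det\widehat\Theta_m-\tr(\widehat\Theta_mT)\bigr)\bigr\},\qquad
\pi_m\propto\Bigl(\frac{|m|}{ep(p-1)}\Bigr)^{|m|},
\]
where $|m|$ is the number of edges.
\end{definition}

\subsection{Clipped likelihood estimator}
Our estimator starts from a penalized likelihood fit. This fit may badly underestimate the variance in a few directions, and we use fresh observations to find and correct them.

Put $\eta=\lambda^{2-q}$ and $J=\lceil\log_2(\delta M/\eta)\rceil$. Let $\mathcal Z$ be the finite set of symmetric matrices $Z\succeq\eta I$ with entries in $p^{-2}\mathbb Z\cap[-2p,2p]$. Let $s(Z)$ count the nonzero entries on or above the diagonal.

Compute $S$ and $T$ from the first $n_1=\lceil n/2\rceil$ observations. From the others, form disjoint batches of sizes $N_t=\lfloor2^{-t/2}n/4\rfloor$, $2\le t<J$, with empirical covariances $S_t$. This is possible because $\sum_{t\ge2}2^{-t/2}<2$. Note that $J=O(\log p)$ and $N_t\ge cn\lambda\ge\log p$.

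\begin{algorithm}\label{alg}\leavevmode
\begin{itemize}
\item[(S1)] Set $W_J=\widehat Z^{-1}$, where $\widehat Z$ minimizes over $\mathcal Z$ the criterion
\[
\tr\bigl(Z^{-1}(S+\eta I)\bigr)+\log\det Z+28\,s(Z)(\log p)/n_1 .
\]
\item[(S2)] For $t=J-1,\dots,2$, write $W=W_{t+1}$. Let $Z_t$ minimize $\|W^{1/2}(S_t-Z)W^{1/2}\|_F$ over symmetric $Z$ with $\|Z-T\|_1\le\rho$, and set
\[
\widehat G_t=W^{1/2}Z_tW^{1/2},\qquad W_t=W^{1/2}g_t(\widehat G_t)W^{1/2},\qquad g_t(x)=\frac{2^t}{\max(2^t,x)} .
\]
\item[(S3)] Return $W_2$.
\end{itemize}
\end{algorithm}

The algorithm does not use the value of $L$.

\section{Theoretical Properties}\label{theory}

We begin by showing that the second term of \eqref{liu} is attained, even with two candidate graphs of which one is correctly specified.

\begin{theorem}\label{tges}
For every $0\le q<1$ there are $\Sigma\in\mathcal F_1$ and $\mathcal M=\{m_0,m_1\}$, with $m_0$ containing the graph of $\Theta$ and $|m_0|\lambda^2=o(p\lambda^{1-q})$, such that the following holds with probability tending to one. We have $\max_m\tr\widehat\Theta_m\le4p$, the best graph is $m_0$, and
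\[
\KL_\Sigma(\gES)-\min_{m\in\mathcal M}\KL_\Sigma(\widehat\Theta_m)\ge c\,p\lambda^{1-q}.
\]
\end{theorem}

Next we allow any use of $T$. Call $r_n$ the \emph{optimal rate} over $\mathcal F$ for a class of estimators if, for some $c,C>0$,
\begin{align}
\sup_{\Sigma\in\mathcal F}\P_\Sigma\{\KL_\Sigma(\widehat\Theta)>Cr_n\}&\to0&&\text{for some $\widehat\Theta$ in the class},\label{up}\\
\liminf_n\,\sup_{\Sigma\in\mathcal F}\P_\Sigma\{\KL_\Sigma(\widehat\Theta)\ge cr_n\}&\ge\tfrac12&&\text{for every $\widehat\Theta$ in the class}.\label{low}
\end{align}

\begin{theorem}\label{tthr}
The optimal rate over $\mathcal F_1$ for threshold-based estimators is $p\lambda^\nu$, where
\[
\nu=\begin{cases}1-q,&0\le q\le1/2,\\(2-q)/3,&1/2\le q<1.\end{cases}
\]
It is attained by $(T_++\epsilon I)^{-1}$ for a suitable $\epsilon\asymp\lambda^\nu$. The lower bound already holds on a set of two matrices whose inverses have $o(p\lambda^{\nu-2})$ edges.
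\end{theorem}

The last sentence also gives a lower bound for aggregation. Take the two inverses as a deterministic dictionary, so that the oracle has zero loss and $s^*\lambda^2$ is negligible. For $q\le1/2$, no rule that sees the data only through $T$ can then improve the remainder in \eqref{liu}.

The analysis of Algorithm~\ref{alg} uses two propositions. The first shows that the cost of sparsifying $\Sigma$ is controlled by the diagonal of $\Theta$ alone.

\begin{proposition}\label{psparse}
Let $\Sigma\succ0$ and $0<\lambda\le1/8$ be arbitrary, and put
\[
N=\sum_{i<j}\min\Bigl\{1,\ \lambda^{-1}|\sigma_{ij}|\sqrt{(1+\theta_{ii})(1+\theta_{jj})}\Bigr\}.
\]
There is a random matrix $Z\succ0$ with $\max_{i,j}|z_{ij}-\sigma_{ij}|\le p$ such that
\[
\E Z^{-1}\preceq\Theta,\qquad\E\,\#\{i<j:z_{ij}\ne0\}\le N,\qquad\E\KL_\Sigma(Z^{-1})\le16\lambda^2N .
\]
\end{proposition}

Penalized likelihood controls $\Bh_\Sigma$. This does not control $\KL_\Sigma$, because $\psi$ grows logarithmically and $\phi$ grows linearly. Step (S2) closes the gap.

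\begin{proposition}\label{pclip}
Let $\Sigma\in\mathcal U$. Run step (S2) from fixed symmetric matrices with $\|T-\Sigma\|_1\le\rho$ and $0\prec W_J\preceq\eta^{-1}I$. With probability at least $1-Jp^{-2}$,
\[
\KL_\Sigma(W_2)\le C\bigl(\Bh_\Sigma(W_J)+\eta\tr W_J\bigr).
\]
\end{proposition}

\begin{theorem}\label{tall}
The optimal rate over $\mathcal F_1$ for unrestricted estimators is $p\lambda^{2-q}$. It is attained by Algorithm~\ref{alg}.
\end{theorem}

The new part is the upper bound. It implies that Algorithm~\ref{alg} satisfies \eqref{liu} on $\mathcal F_1$ with remainder $p\lambda^{2-q}$, against every dictionary. The lower bound is a version in probability of the bound of Cai and Zhou \cite{CZ}. We obtain it from the same construction as our last result, which shows that the exponent in the trace condition cannot be lowered.

\begin{theorem}\label{talpha}
Let $0<q<1$ and $0<\alpha<1$. Every estimator satisfies \eqref{low} over $\mathcal F_\alpha$ with
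\[
r_n=p\lambda^{2-q}\cdot\lambda^{-q(1-q)(1-\alpha)/2}.
\]
\end{theorem}

\section{Examples}\label{ex}

\subsection{Blocks with hidden directions of small variance}
There is $c_0>0$ such that, for every even $b\ge4$, some simple $3$-regular graph on $b$ vertices has a Laplacian $\Delta_b$ whose second smallest eigenvalue is at least $6c_0$. For large $b$ this follows from \cite{Fr}, and any connected cubic graphs serve for the remaining values. For $0<v\le1/2$ put
\[
A_{b,v}=\Delta_b/6+vI_b .
\]
Each row has four nonzero entries, with absolute values in $[1/6,1]$. The constant vector $\mathbf 1$ has eigenvalue $v$, and all other eigenvalues are at least $c_0$.

Let $k$ be a power of two and $H_k$ a symmetric $\pm1$ Hadamard matrix of order $k$. Put $\beta=\lambda b\sqrt k$, suppose that $\beta<v$, and define
\[
\Gamma_\pm=\begin{pmatrix}I_k\otimes A_{b,v}&\pm\lambda H_k\otimes\mathbf 1\mathbf 1^T\\ \pm\lambda H_k\otimes\mathbf 1\mathbf 1^T&I_k\otimes A_{b,v}\end{pmatrix},\qquad\Gamma_0=\frac{\Gamma_++\Gamma_-}2 .
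\]
Consider the $2k$-dimensional space of vectors that are constant on each copy of $A_{b,v}$. There $\Gamma_0$ acts as $vI$, while $\Gamma_\pm$ has eigenvalues $v-\beta$ and $v+\beta$, each $k$ times. On the orthogonal complement the three matrices agree. Therefore
\begin{align}\label{block}
\tr\Gamma_\pm^{-1}\le\frac{2k}{v-\beta}+\frac{2kb}{c_0},\qquad
\frac{\det\Gamma_0}{\det\Gamma_\pm}=\Bigl(\frac{v^2}{v^2-\beta^2}\Bigr)^k,\qquad
\sum_j|(\Gamma_\pm)_{ij}|^q\le4+kb\lambda^q .
\end{align}

\subsection{Three models}
Each matrix below is completed to size $p$ by an identity block, and $c_1>0$ is a sufficiently small constant.

\begin{itemize}
\item[(a)] ``Decoy'', for Theorem~\ref{tges}. Take $k=1$ and a power of two $b\in(2\lambda^{-q},4\lambda^{-q}]$, so that $\beta\asymp\lambda^{1-q}$. Put
\[
z=\min(\beta,1/b),\qquad v=\beta+z,\qquad R=\lfloor c_1pz\rfloor,\qquad R'=\lfloor R\beta/(25z)\rfloor .
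\]
Since $pz\ge p\lambda/4\to\infty$, we have $R'\asymp p\beta$. Let $\Sigma$ be block diagonal with $R$ copies of $\Gamma_+$ and $R'$ copies of $P=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. By \eqref{block} and $bz\le1$, the total size of these blocks and the total trace of their inverses are at most $p$. Hence $\tr\Theta\le2p$ and $\Sigma\in\mathcal F_1$.

The graph $m_0$ has a clique on each copy of $\Gamma_+$ and of $P$. The graph $m_1$ has a clique on each copy of $A_{b,v}$. Neither has other edges.

\item[(b)] ``Sign'', for Theorem~\ref{tthr}. Put $b_0=\lambda^{-\min\{q,(2-q)/3\}}$ and $k_0=\lambda^{-q}/b_0\ge1$. Take powers of two $b\in(2b_0,4b_0]$ and $k\in(k_0/2,k_0]$. Then
\[
kb\lambda^q\le4,\qquad\beta\asymp\lambda^\nu,\qquad b\beta=O(1),\qquad k\le b^2 .
\]
Set $v=2\beta$ and $R=\lfloor c_1p\beta/k\rfloor$. Since $p\beta/k\ge p\lambda\to\infty$, we have $Rk\asymp p\lambda^\nu$. Let $\Sigma_\pm$ be block diagonal with $R$ copies of $\Gamma_\pm$. As in (a), \eqref{block} gives $\Sigma_\pm\in\mathcal F_1$.

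\item[(c)] ``Matching'', for Theorems~\ref{tall} and \ref{talpha}. Let $A\succ0$ be a $b\times b$ matrix, let $k,h$ be positive integers, and put $D=bk$. Let $\Sigma_0$ be block diagonal with $2Dh$ copies of $A$. Arrange the copies in $D$ left groups and $D$ right groups, each of size $h$.

A configuration $\tau$ consists of a perfect matching between left group $l$ and right group $l'$, for every pair $(l,l')$. For each matched pair of copies, take coordinate $a\equiv l'\pmod b$ of the left copy and coordinate $a'\equiv l\pmod b$ of the right copy. Set their covariance to
\[
\frac{\lambda}{4\sqrt{(A^{-1})_{aa}(A^{-1})_{a'a'}}} .
\]
Call the result $\Sigma_\tau$. There are $D^2h$ matched pairs, and each row receives at most $k$ new entries. The parameters are chosen in Appendix~\ref{alast}.
\end{itemize}

\section{Conclusion}\label{concl}
For sparse covariance matrices, a trace bound on the precision matrix gives the same minimax KL rate as a spectral bound. The larger remainder of gES is real, and for $q\le1/2$ it is exactly the price of seeing the data only after thresholding. Two questions remain open here. Step (S1) is an exhaustive search, and we do not know whether the rate $p\lambda^{2-q}$ can be attained over $\mathcal F_1$ in polynomial time. We also have not determined the exact rate over $\mathcal F_\alpha$ for $\alpha<1$.

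\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{tges}.}
\begin{proof}
Use model (a) and write $\widehat\Theta_j=\widehat\Theta_{m_j}$. Since $|m_0|\le pb$, we have $|m_0|\lambda^2\le p\beta\lambda=o(p\beta)$. Let $\bar\Sigma$ be $\Sigma$ with each $\Gamma_+$ replaced by $\Gamma_0$. We show that the weights measure fit to $\bar\Sigma$ and therefore select $m_1$.

Both graphs are disjoint unions of cliques, counting isolated vertices. So each $\widehat\Theta_j$ is obtained by inverting the empirical covariance on each clique. Apply \eqref{bern} to each clique of $m_0$ after whitening. With probability at least $1-1/p$, all the resulting spectral errors are at most $2bC_0\lambda=o(1)$, and then
\begin{align}\label{sand}
\tfrac34\Theta\preceq\widehat\Theta_0\preceq2\Theta .
\end{align}
The inverse of a principal block is dominated by the same block of the inverse. Hence $\tr\widehat\Theta_1\le\tr\widehat\Theta_0\le4p$ on this event.

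On a clique of size $d\le2b$, the inverse empirical covariance has expected KL loss at most $d(d+1)/(n-d-1)$. This follows from the inverse Wishart mean and Jensen's inequality for $\log\det$. The sum over the cliques of either graph is $O(pb/n)=o(p\beta)$. Since $\Sigma$ and $\bar\Sigma$ agree on the cliques of $m_1$, and $\det P=3/4$,
\begin{align}\label{fit}
\KL_\Sigma(\widehat\Theta_0)=o_P(p\beta),\qquad\KL_{\bar\Sigma}(\widehat\Theta_1)=R'\log\tfrac43+o_P(p\beta).
\end{align}
The matrix $\Theta\bar\Sigma$ has $R$ eigenvalues equal to $v/z=1+\beta/z\ge2$. Under \eqref{sand}, $\widehat\Theta_0\bar\Sigma$ thus has $R$ eigenvalues of at least $\frac34(1+\beta/z)\ge\frac32$. As $\phi(x)\ge x/16$ for $x\ge3/2$,
\begin{align}\label{misfit}
\KL_{\bar\Sigma}(\widehat\Theta_0)\ge\frac{3R\beta}{64z}\ge R'.
\end{align}

Now consider the second sample. On $\mathcal E$, the matrix $T$ equals $S$ on the support of $\bar\Sigma$ and vanishes elsewhere. This support has at most four entries per row, and $\E|S_{ij}-\sigma_{ij}|\le\sqrt{2/n}$. For fixed $W\succ0$, the bound $|W_{ij}|\le(W_{ii}+W_{jj})/2$ therefore gives
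\[
\E\bigl[|\tr(W(T-\bar\Sigma))|\mathbf 1_{\mathcal E}\bigr]\le4\sqrt{2/n}\,\tr W .
\]
By independence of the samples, $\tr(\widehat\Theta_j(T-\bar\Sigma))=O_P(p/\sqrt n)=o_P(p\beta)$. The prior decreases with the number of edges, so $\pi_{m_0}\le\pi_{m_1}$. With \eqref{fit} and \eqref{misfit} we obtain
\[
\log\frac{w_{m_0}}{w_{m_1}}\le-\frac n2\Bigl\{R'\bigl(1-\log\tfrac43\bigr)-o_P(p\beta)\Bigr\},
\]
so $w_{m_0}\to0$ in probability.

Finally, $\KL_\Sigma(\gES)$ is a sum of nonnegative terms over the cliques of $m_0$. For a $2\times2$ matrix $W\succ0$,
\[
\KL_P(W)=\KL_{I}(W)+W_{12}+\log\tfrac43\ge\log\tfrac43-|W_{12}| .
\]
On each copy of $P$, \eqref{sand} bounds the off-diagonal entry of $\gES$ by $4w_{m_0}$ in absolute value. Thus $\KL_\Sigma(\gES)\ge R'(\log\frac43-4w_{m_0})$. In the same way, $\KL_\Sigma(\widehat\Theta_1)\ge R'\log\frac43$. The theorem follows from \eqref{fit} and $R'\asymp p\lambda^{1-q}$.
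\end{proof}

\subsection{Proof of Theorem~\ref{tthr}.}
\begin{proof}
\emph{Upper bound.} Work on $\mathcal E$ and let $W=(T_++\epsilon I)^{-1}$. If $q\le1/2$, take $\epsilon=\rho$. By \eqref{pilot}, $T\preceq T_+\preceq T+\rho I$, and so $\Sigma\preceq W^{-1}\preceq\Sigma+3\rho I$. Then \eqref{ridge} with $Z=W^{-1}$ gives $\KL_\Sigma(W)\le3\rho Lp$.

If $q>1/2$, take $\epsilon=\lambda^{(2-q)/3}$ and $Z=\Sigma+\epsilon I$. The quantity $\KL_Z(W)$ is the Bregman divergence of $-\log\det$ between two matrices that dominate $\epsilon I$. On such matrices the Hessian is at most $\epsilon^{-2}$. Also $\|T_+-\Sigma\|_F\le\|T-\Sigma\|_F$, because $T_+$ is the projection of $T$ onto the positive semidefinite cone. By \eqref{ridge} and \eqref{pilot},
\[
\KL_\Sigma(W)\le\frac{\|T-\Sigma\|_F^2}{2\epsilon^2}+\epsilon Lp\le Cp\lambda^{(2-q)/3}.
\]

\emph{Lower bound.} Use model (b). Let $\Xi$ be the diagonal matrix that changes the sign of the second half of the coordinates in every copy of $\Gamma_+$. Multiplying a sample from $\Sigma_+$ by $\Xi$ gives a sample from $\Sigma_-$ and turns $T$ into $\Xi T\Xi$. Every covariance between a changed and an unchanged coordinate is at most $\lambda$ in absolute value. Hence $\Xi T\Xi=T$ on $\mathcal E$.

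Under this coupling, with the same randomization, a threshold-based estimator returns the same $W$ for both samples with probability at least $1-p^{-2}$. By \eqref{two} and \eqref{block},
\[
\KL_{\Sigma_+}(W)+\KL_{\Sigma_-}(W)\ge2Rk\log\tfrac43 .
\]
So for one of the two signs the loss is at least $Rk\log\frac43\asymp p\lambda^\nu$ with probability at least $(1-p^{-2})/2$. Each $\Sigma_\pm^{-1}$ has at most $2Rk^2b^2=2Rk\beta^2/\lambda^2=o(p\lambda^{\nu-2})$ edges.
\end{proof}

\subsection{Proof of Proposition~\ref{psparse}.}
\begin{proof}
We use unbiased random rounding, as in Maurey's method \cite{Pi}. The size of each step is set by the current inverse, an idea from barrier methods for spectral sparsification \cite{BSS,LS}.

Start from $Z=\Sigma$ and visit each pair $i<j$ once. At that visit $z_{ij}$ still equals $\sigma_{ij}$. Put
\[
\omega_l=1+(Z^{-1})_{ll},\qquad h=\lambda/\sqrt{\omega_i\omega_j},\qquad a=a_{ij}=\min(1,|\sigma_{ij}|/h).
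\]
If $a=1$, do nothing. Otherwise replace $z_{ij}=z_{ji}$ by $h\operatorname{sign}(\sigma_{ij})$ with probability $a$, and by $0$ with probability $1-a$. Whichever value is drawn, add $8\lambda^2a/\omega_l$ to $z_{ll}$ for $l=i,j$. No entry moves by more than $1$ in a step, and none is changed more than $p$ times.

Consider a step with $a<1$, conditionally on the past. The vectors $u_l=Z^{-1/2}e_l/\sqrt{\omega_l}$ have norm at most one. The new matrix is $Z^{1/2}(I+Y)Z^{1/2}$, where
\[
Y=\zeta V+8\lambda^2aU,\qquad V=u_iu_j^T+u_ju_i^T,\qquad U=u_iu_i^T+u_ju_j^T,
\]
and $\E\zeta=0$, $|\zeta|\le\lambda$, $\E\zeta^2\le\lambda^2a$. In particular $Y\succeq-I/2$, so the new matrix is positive definite. Since $V^2\preceq2U$ and $U^2\preceq2U$,
\[
\E Y^2\preceq(2\lambda^2a+128\lambda^4a^2)U\preceq4\lambda^2aU=\tfrac12\E Y .
\]
Now $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$. It follows that
\[
\E(I+Y)^{-1}\preceq I,\qquad\E\log\det(I+Y)\le\tr\E Y\le16\lambda^2a .
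\]

Thus $\E Z^{-1}\preceq\Theta$ at all times. By the Cauchy--Schwarz and Jensen inequalities, $\E a_{ij}$ is at most the $(i,j)$ term of $N$. The final $z_{ij}$ is nonzero with probability $\E a_{ij}$, which bounds the expected support size. Lastly $\E\tr(Z^{-1}\Sigma)\le p$, so
\[
\E\KL_\Sigma(Z^{-1})\le\E\log\det Z-\log\det\Sigma\le16\lambda^2N .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{pclip}.}
\begin{proof}
Shrinking large whitened directions in stages is related to the recursive preconditioning of Kamath et al.\ \cite{KLSU}. Here the stages are accurate only in Frobenius norm, and we must also bound the total loss of determinant.

Let $r=\eta\tr W_J$ and $G_t=W_t^{1/2}\Sigma W_t^{1/2}$, with eigenvalues $\kappa_{t,1}\ge\dots\ge\kappa_{t,p}$. Put $F_t=\widehat G_t-G_{t+1}$, $f_t=\|F_t\|_F^2$ and $f_J=0$. The matrix $Q_t=g_t(\widehat G_t)$ satisfies $0\prec Q_t\preceq I$. Hence $W_t\preceq W_J$ and $\kappa_{t,i}\le\kappa_{J,i}$.

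\emph{Step 1: effect of clipping.} We claim that
\begin{align}\label{cap}
\sum_i(\kappa_{t,i}-2^t)_+^2\le f_t\qquad(2\le t\le J).
\end{align}
For $t=J$ this holds because $\|G_J\|\le\delta M/\eta\le2^J$. For $t<J$, the matrix $G_t$ has the same spectrum as
\[
Q_t^{1/2}G_{t+1}Q_t^{1/2}\preceq2^tI-Q_t^{1/2}F_tQ_t^{1/2},
\]
where we used $xg_t(x)\le2^t$. Monotonicity of eigenvalues gives \eqref{cap}.

\emph{Step 2: estimation error.} Let $W=W_{t+1}$ and $d_i=(W\Sigma W)_{ii}$. Batch $t$ is independent of $W$, so \eqref{bern} applies to its observations multiplied by $W$. With probability at least $1-Jp^{-2}$, for all $t,i,j$,
\[
|(W(S_t-\Sigma)W)_{ij}|\le C2^{t/4}\lambda(d_i+d_j).
\]
Work on this event. The matrix $Z_t$ is a projection onto a convex set containing $\Sigma$, and $\|Z_t-\Sigma\|_1\le2\rho$. Since $\rho\lambda\le C\eta$,
\[
f_t\le\tr\bigl(W(S_t-\Sigma)W(Z_t-\Sigma)\bigr)\le C2^{t/4}\eta\sum_id_i .
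\]
Next use $\eta W\preceq I$, then \eqref{cap} and the inequality $(x-y)_+\le x_+^2/(4y)$ for $y>0$. This gives
\[
\eta\sum_id_i=\eta\tr(WG_{t+1})\le2^{t+2}r+\sum_i(\kappa_{t+1,i}-2^{t+2})_+\le2^{t+2}r+2^{-t}f_{t+1}.
\]
So $x_t=f_t/(2^{5t/4}r)$ satisfies $x_J=0$ and $x_t\le C_1(1+2^{-3t/4}x_{t+1})$ for a constant $C_1$. Iterating yields $x_t\le\sum_{j\ge0}C_1^{j+1}2^{-3j^2/8}<\infty$. That is,
\begin{align}\label{err}
f_t\le C2^{5t/4}r .
\end{align}

\emph{Step 3: loss of determinant.} Let $\widehat\kappa_{t,i}$ be the eigenvalues of $\widehat G_t$ in decreasing order. Then
\[
\Lambda:=\log\det W_J-\log\det W_2=-\sum_{t=2}^{J-1}\log\det Q_t\le\sum_{t=2}^{J-1}\sum_i(2^{-t}\widehat\kappa_{t,i}-1)_+ .
\]
Put $y_{t,i}=|\widehat\kappa_{t,i}-\kappa_{t+1,i}|+(\kappa_{t+1,i}-2^{t+1})_+$. The Hoffman--Wielandt inequality and \eqref{cap} give $\sum_iy_{t,i}^2\le2f_t+2f_{t+1}$. Moreover $\widehat\kappa_{t,i}\le\min(\kappa_{J,i},2^{t+1})+y_{t,i}$, so
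\begin{align*}
(2^{-t}\widehat\kappa_{t,i}-1)_+&\le\tfrac32\mathbf 1(\kappa_{J,i}>2^{t-1})+(2^{-t}y_{t,i}-\tfrac12)_+\\
&\le\tfrac32\mathbf 1(\kappa_{J,i}>2^{t-1})+4^{-t}y_{t,i}^2 .
\end{align*}
The number of $t\ge2$ with $2^{t-1}<x$ is at most $\mathbf 1(x>2)\log_2x\le C\psi(x)$. Summing and using \eqref{err},
\[
\Lambda\le C\Bh_\Sigma(W_J)+Cr\sum_{t\ge2}2^{-3t/4}\le C(\Bh_\Sigma(W_J)+r).
\]

\emph{Step 4: conclusion.} We have
\[
\KL_\Sigma(W_2)=\Lambda+\sum_i(\kappa_{2,i}-1-\log\kappa_{J,i}).
\]
If $\kappa_{J,i}\le2$, the $i$th term is at most $\phi(\kappa_{J,i})\le C\psi(\kappa_{J,i})$. Otherwise it is at most $4+(\kappa_{2,i}-4)_+^2$, and $4\le C\psi(\kappa_{J,i})$. By \eqref{cap} the sum is at most $C\Bh_\Sigma(W_J)+f_2$, and \eqref{err} completes the proof.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{tall}.}
\begin{proof}
Let $\Sigma\in\mathcal F_1$, and note that $p\eta\ge1$. In Proposition~\ref{psparse}, the inequality $\min(1,x)\le x^q$ gives
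\[
N\le\lambda^{-q}\sum_{i<j}|\sigma_{ij}|^q\,\frac{2+\theta_{ii}+\theta_{jj}}2\le\delta(1+L)p\lambda^{-q}.
\]
By Markov's inequality, applied three times, some realization $Z$ satisfies
\begin{align}\label{approx}
s(Z)\le Cp\lambda^{-q},\qquad\tr Z^{-1}\le Cp,\qquad\KL_\Sigma(Z^{-1})\le Cp\eta .
\end{align}
Round the entries of $Z+2\eta I$ to the nearest multiples of $p^{-2}$, and call the result $Z_\circ$. The rounding error has spectral norm at most $1/p\le\eta$, so $Z+\eta I\preceq Z_\circ\preceq Z+3\eta I$. It follows that $Z_\circ\in\mathcal Z$ and $\KL_\Sigma(Z_\circ^{-1})\le\KL_\Sigma(Z^{-1})+3\eta\tr Z^{-1}$. Thus $Z_\circ$ also satisfies \eqref{approx}.

We now follow the argument of Barron and Cover \cite{BC}. Let
\[
\ell(Z)=\tr((Z^{-1}-\Theta)S)+\log\det Z-\log\det\Sigma .
\]
The formula for the Hellinger affinity of two Gaussians reads $\E e^{-n_1\ell(Z)/4}=e^{-n_1\Bh_\Sigma(Z^{-1})/4}$. At most $p^{6s}$ members of $\mathcal Z$ have $s(Z)=s$, and always $s(Z)\ge p$. By Markov's inequality, outside an event of probability at most $\sum_{s\ge p}p^{6s}p^{-7s}=o(1)$,
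\[
\Bh_\Sigma(Z^{-1})\le\ell(Z)+28\,s(Z)(\log p)/n_1\qquad\text{for all }Z\in\mathcal Z .
\]
The definition of $\widehat Z$ then gives
\[
\Bh_\Sigma(W_J)+\eta\tr W_J\le\ell(Z_\circ)+\eta\tr Z_\circ^{-1}+28\,s(Z_\circ)(\log p)/n_1\le\ell(Z_\circ)+Cp\eta .
\]
The mean of $\ell(Z_\circ)$ is $\KL_\Sigma(Z_\circ^{-1})\le Cp\eta$. Its variance is $(2/n_1)\sum_i(\kappa_i-1)^2$, where $\kappa_i$ are the eigenvalues of $Z_\circ^{-1}\Sigma$. Since $(x-1)^2\le C(\phi(x)+\phi(x)^2)$, the variance is at most $C(p\eta)^2/n$. So $\ell(Z_\circ)\le Cp\eta$ with probability $1-O(1/n)$.

Now condition on the first $n_1$ observations and apply \eqref{pilot} and Proposition~\ref{pclip}. We obtain $\KL_\Sigma(W_2)\le Cp\eta$ with probability $1-o(1)$, uniformly over $\mathcal F_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{talpha} and of the lower bound in Theorem~\ref{tall}.}\label{alast}
\begin{proof}
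Use model (c) with $\tau$ uniform, and write $N=D^2h$. Suppose for now that
\begin{align}\label{cond}
D\lambda\to0,\qquad h\ge c\sqrt p .
\end{align}
Let $Y_\tau=\Sigma_0^{-1/2}\Sigma_\tau\Sigma_0^{-1/2}-I$. Each matched pair contributes a rank-one block of norm $\lambda/4$ and its transpose, and each copy of $A$ is matched to $D$ others. Hence
\[
\|Y_\tau\|\le D\lambda/4\le1/2,\qquad\|Y_\tau\|_F^2=N\lambda^2/8 .
\]
As $\phi(1+y)\le y^2$ for $|y|\le1/2$, the mutual information between $\tau$ and the sample satisfies
\[
\mathcal I\le\tfrac n2\max_\tau\KL_{\Sigma_\tau}(\Sigma_0^{-1})\le N(\log p)/16 .
\]

If $\tau$ and $\tau'$ share at most $N/2$ matched pairs, then $\|Y_\tau-Y_{\tau'}\|_F^2\ge N\lambda^2/8$. The Hessian of $-\log\det$ is at least $4/9$ on positive definite matrices dominated by $\frac32I$. So \eqref{two} gives, for every $W$,
\[
\KL_{\Sigma_\tau}(W)+\KL_{\Sigma_{\tau'}}(W)\ge\tfrac19\|Y_\tau-Y_{\tau'}\|_F^2\ge N\lambda^2/72 .
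\]
Say that $W$ succeeds at $\tau$ if its loss is below $N\lambda^2/144$. Any two configurations at which $W$ succeeds share more than $N/2$ pairs. A uniform perfect matching contains $j$ prescribed pairs with probability at most $(h-j)!/h!\le(e/h)^j$. A fixed $W$ therefore succeeds with probability at most $2^N(e/h)^{N/2}\le p^{-N/5}$. By Fano's inequality (data processing applied to the event of success), any estimator succeeds with probability at most
\[
\frac{\mathcal I+\log2}{N(\log p)/5}\le\frac5{16}+o(1).
\]
This proves \eqref{low} with $r_n=N\lambda^2$ for any class containing all the $\Sigma_\tau$.

For Theorem~\ref{tall}, take $b=1$, $A=1$, $k=\lfloor\lambda^{-q}\rfloor$ and $h=\lfloor p/(2k)\rfloor$. Then \eqref{cond} holds, each row has $\ell_q$ sum at most $2$, and $\Sigma_\tau\succeq I/2$. So $\Sigma_\tau\in\mathcal F_1$, and $N\lambda^2\asymp p\lambda^{2-q}$.

For Theorem~\ref{talpha}, take an even $b\asymp\lambda^{-\alpha(1-q)/2}$ and $A=A_{b,v}$ with $v=b^{-1/\alpha}$. The constant eigenvector gives
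\[
(A^{-1})_{aa}\ge\omega:=\frac1{bv}\asymp\lambda^{-(1-\alpha)(1-q)/2},
\]
while $\tr A^{-\alpha}\le b+bc_0^{-\alpha}$. Put $k=\lfloor(\omega/\lambda)^q\rfloor$ and $h=\lfloor c_1p/(bD)\rfloor$. Then
\[
D\le b\omega\lambda^{-q}=O(\lambda^{-(1+q)/2}),\qquad bD=O(1/\lambda)=O(\sqrt p),
\]
so \eqref{cond} holds. Each row of $\Sigma_\tau$ has $\ell_q$ sum at most $4+k(\lambda/\omega)^q\le5$. Since $\Sigma_\tau\succeq\Sigma_0/2$ and the identity block is unchanged,
\[
\tr\Sigma_\tau^{-\alpha}\le p+4Dh\tr A^{-\alpha}\le2p
\]
for small $c_1$. Thus $\Sigma_\tau\in\mathcal F_\alpha$, and $N\lambda^2\asymp pk\lambda^2\asymp p\lambda^{2-q}\omega^q$, as claimed.
\end{proof}

\end{document}
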